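# The Minimax ROC of a Matched Subspace Detector Trained on Noisy Complex Gaussian Data, for Ranks up to Order $\sqrt n$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the detection of a Gaussian signal lying in an unknown $k$-dimensional subspace of $\mathbb C^n$, from one test vector and $m$ noisy, signal-bearing training vectors. The data are complex Gaussian, $n/m$ has a finite positive limit, the eigen-SNRs are bounded, and $k=O(\sqrt n)$. For fixed $k$, Asendorf and Nadakuditi computed the ROC curves of diagonal quadratic detectors and recommended keeping the $k_{\rm eff}$ components above the phase transition. We characterize the limiting minimax ROC over all detectors, with no separation assumption on the eigen-SNRs. It is attained by a weighted energy detector that uses all $n$ sample eigenvectors, with weights that in general depend on the eigen-SNRs. The $k_{\rm eff}$ detector is asymptotically minimax whenever $k=o(n^{2/5})$, and this range is sharp. If all the eigen-SNRs lie exactly at the transition and $k\gg n^{2/5}$, then $k_{\rm eff}=0$ but detection is asymptotically perfect. We give explicit ROC curves for equal eigen-SNRs in the critical window and for eigen-SNRs a fixed distance below it.**

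***Index Terms*—Matched subspace detector, minimax detection, growing rank, random matrix theory, ROC analysis**

## I. Introduction

A matched subspace detector (MSD) measures the energy of an observation in a signal subspace [2]. Asendorf and Nadakuditi [1] analyzed the MSD when this subspace is learned from noisy data. Building on random matrix theory (RMT) [3], [4], they showed that the signal covariance is asymptotically diagonal in the leading sample eigenvectors. This yields ROC curves and an "RMT detector" that keeps only the $k_{\rm eff}$ components above the phase transition. Their analysis fixes the rank and compares detectors that use finitely many components. It leaves open whether some other use of the data does better.

This paper answers that question for their complex Gaussian stochastic model, with bounded eigen-SNRs and $k=O(\sqrt n)$. We extend the diagonalization to the whole sample eigenbasis and deduce the best ROC curve that any detector can guarantee. The components discarded in [1] are collectively useless when $k=o(n^{2/5})$. From rank $n^{2/5}$ onward they can carry all of the detection power.

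For bounded rank, Bloemendal, Knowles, Yau and Yin [5] bounded eigenvector overlaps through the transition, and Bao, Wang and Zhu [6] found critical limit laws for Gaussian ensembles. That bulk eigenvectors retain some information about the spikes was observed in [5] and [7]. Outliers of growing-rank perturbations are studied in [8], and the scale $(k/n)^{1/3}$ of the transition appears in [9]. Ledoit and Péché [10] computed averaged overlaps, and our weights are a form of their formula. Lin and Pan [11] control individual overlaps, but their regularity assumption excludes near-critical spikes. Their bulk error, of order $n^{-1/2}$, is also at least as large as the weights needed here. The subcritical tests of [12], [13] address a different question, namely whether the training sample itself contains a signal. To our knowledge, neither the minimax ROC for a new test vector nor the $n^{2/5}$ threshold has been obtained before.

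Section II states the problems and Section III gives the random matrix results. Section IV derives the minimax detector and Section V computes its ROC curve. Sections VI and VII discuss the results and conclude. The random matrix proofs are in the Appendix.

## II. Problem Statement

### A. Training Data Model

The $m$ columns of $Y$ are independent $\mathcal{CN}(0,I+P)$ vectors, where $P=U\Sigma U^H$. The unknown $n\times k$ matrix $U$ has orthonormal columns, and $\Sigma=\mathbf{diag}(\theta_1,\dots,\theta_k)$ contains the eigen-SNRs. Unless stated otherwise, we assume

$$c:=n/m\to c_0\in(0,\infty),\qquad 1\le k=O(\sqrt n),\qquad \Theta\ge\theta_1\ge\dots\ge\theta_k>0,\tag{1}$$

with $\Theta$ fixed. Both $k$ and the $\theta_j$ may vary with $n$. Put $\theta_j=0$ for $j>k$, $\ell_j=1+\theta_j$, and $k_{\rm eff}=\#\{j:\theta_j>\sqrt c\}$.

Let $\Lambda=(\lambda_1\ge\dots\ge\lambda_n)$ be the eigenvalues of $S=YY^H/m$. Let $\widehat U$ be the $n\times n$ matrix of eigenvectors, with their phases and the basis of the null space chosen uniformly at random.

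### B. Testing Data Model

Independently of $Y$ we observe

$$y\sim\mathcal{CN}(0,I)\ \text{ under }H_0,\qquad y\sim\mathcal{CN}(0,I+P)\ \text{ under }H_1.$$

We write $w=\widehat U^Hy$.

### C. Problem 1: Find the Best Achievable ROC Curve

A detector is any measurable, possibly randomized, test based on $(Y,y)$. It may use $k$ and $\Sigma$. For fixed $\alpha\in(0,1)$ we seek the limit of

$$P_D^*(\alpha)=\sup\Big\{\inf_UP_D:\ \sup_UP_F\le\alpha\Big\},$$

where the outer supremum is over all detectors. A level-$\alpha$ detector is *asymptotically minimax* if its worst-case power is $P_D^*(\alpha)-o(1)$.

### D. Problem 2: Determine When $k_{\rm eff}$ Components Suffice

Define

$$a(\theta)=\frac{(\theta^2-c)_+}{\theta+c},\qquad a_i=a(\theta_i),\qquad \psi(\theta)=(1+\theta)\Big(1+\frac c\theta\Big),\qquad\lambda_\pm=(1\pm\sqrt c)^2.$$

With the true eigen-SNRs inserted, the RMT detector of [1] thresholds $\sum_{i\le k_{\rm eff}}\frac{a_i}{1+a_i}|w_i|^2$. We ask for which ranks it is asymptotically minimax regardless of $\Sigma$.

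## III. Results from Random Matrix Theory

### A. Eigenvector Aspects

Given the training data, $w\sim\mathcal{CN}(0,I+A)$ under $H_1$, where $A=\widehat U^HP\widehat U$. Set

$$\mathcal E_n=\mathbb E\sum_{i=1}^nA_{ii}^2,\qquad V=1+\mathcal E_n,\qquad\bar a_i=\mathbb E[A_{ii}\mid\Lambda].$$

We call nonnegative weights $b_i=b_i(\Lambda)$ *accurate* if they are bounded by a constant with probability tending to one and $\sum_i(A_{ii}-b_i)^2=o_P(V)$.

**Theorem 3.1:** Under (1):

1. $\max_{i,j\le n}|A_{ij}-a_i\delta_{ij}|\to0$ in probability.
2. $\mathbb E\big|\sum_iA_{ii}^2-\mathcal E_n\big|=o(V)$.
3. $\mathbb E\sum_i(A_{ii}-\bar a_i)^2=o(V)$. In particular, the weights $\bar a_i$ are accurate.

*Proof:* See Appendix E. ∎

Part 1 extends the diagonal approximation behind the stochastic ROC curves of [1] to all $n^2$ entries, in probability. Parts 2 and 3 control the combined effect of the entries that tend to zero.

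### B. Evaluating $\mathcal E_n$

For $\lambda_i>\lambda_+$, let $\widehat\theta_i>\sqrt c$ solve $\psi(\widehat\theta_i)=\lambda_i$. For $\nu\in\mathbb R$ define

$$J(\nu)=\frac1\pi\int_0^\infty(2v^3-2\nu v^2+1)\sqrt{\big(v^{-1}-(v/2-\nu)^2\big)_+}\,dv\ \in(0,\infty).$$

**Theorem 3.2:** Assume (1). In (b) and (c), let $r\ge0$ and $\delta_0>0$ be fixed, and assume $\theta_j\ge\sqrt c+\delta_0$ for $j\le r$.

(a) If $k=o(n^{2/5})$, the weights $a_i$ are accurate. So are the weights $\widehat a_i$, defined as $a(\widehat\theta_i)$ if $\lambda_i\ge\lambda_++n^{-2/5}$ and as zero otherwise.

(b) If $\theta_j\le\sqrt c-\delta_0$ for all $j>r$, then

$$\boxed{\mathcal E_n=\sum_{i\le r}a_i^2+\sum_{j,l>r}\frac{\theta_j\theta_l}{n-m\theta_j\theta_l}+o(1).}\tag{2}$$

The weights $a_i$ for $i\le r$ and $f_0(\lambda_i)$ for $i>r$ are accurate, where

$$f_0(\lambda)=\frac1m\sum_{r<j\le k}\frac{\ell_j}{\psi(\theta_j)-\min(\lambda,\lambda_+)}.$$

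(c) Suppose $\liminf k/n^{2/5}>0$ and $\theta_j=\sqrt c+\nu h$ for $r<j\le k$, where $h=\sqrt c\,(\lambda_+k/n)^{1/3}$ and $\nu$ is fixed. Then

$$\boxed{\mathcal E_n=\sum_{i\le r}a_i^2+(1+o(1))\,\frac{c\,J(\nu)}{\lambda_+^{1/3}}\,\frac{k^{5/3}}{n^{2/3}}.}\tag{3}$$

*Proof:* See Appendix F. ∎

## IV. An Asymptotically Minimax Detector

### A. Removing the Off-Diagonal Entries

The off-diagonal part of $A$ can have diverging Frobenius norm. A detector that does not know $U$ cannot exploit it. We show this by a truncated second-moment argument in the style of [14].

**Lemma 4.1:** Let $A=A^{(n)}$ be deterministic, with $0\preceq A\preceq\Theta I$, $\sum_iA_{ii}^2\le K$ and $\max_{i\ne j}|A_{ij}|\to0$. Let $w\sim\mathcal{CN}(0,I+A)$, and let $\Phi$ be an independent diagonal matrix of i.i.d. uniform phases. Then the total variation distance between the law of $\Phi w$ and $\mathcal{CN}(0,I+\mathbf{diag}\,A)$ tends to zero.

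*Proof:* For $s\in\mathbb C^n$ and $z\sim\mathcal{CN}(0,I)$, let $\Psi_s$ be the density of $\Phi s+z$ with respect to $\mathcal{CN}(0,I)$. The likelihood ratios of the shifts by $s$ and $t$ have inner product $\exp(2\operatorname{Re}s^Ht)$. Averaging over the phases gives

$$\langle\Psi_s,\Psi_t\rangle=e^{H(s,t)},\qquad H(s,t)=\sum_i\log I_0(2|s_i||t_i|),$$

where $I_0$ is the modified Bessel function. The $i$th term lies in $[0,|s_i|^2|t_i|^2]$. Hence $H\le(N(s)+N(t))/2$, where $N(s)=\sum_i|s_i|^4$.

Let $s^0\sim\mathcal{CN}(0,A)$ and $s^1\sim\mathcal{CN}(0,\mathbf{diag}\,A)$, with independent copies $t^0,t^1$. We must compare $\mathbb E\Psi_{s^0}$ with $\mathbb E\Psi_{s^1}$. Choose a Lipschitz function $1_{[0,M]}\le\varphi\le1_{[0,2M]}$ on $[0,\infty)$ and put $\Psi^p=\mathbb E[\varphi(N(s^p))\Psi_{s^p}]$. This truncation costs at most $2K/M$ in $L^1$, and

$$\|\Psi^0-\Psi^1\|_2^2=Q_{00}-2Q_{01}+Q_{11},\qquad Q_{pp'}=\mathbb E\big[\varphi(N(s^p))\varphi(N(t^{p'}))e^{\min(H(s^p,t^{p'}),2M)}\big].$$

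The integrand is a bounded Lipschitz function of three sums over $i$. Split each sum according to $L=\{i:A_{ii}>\delta\}$.

Each summand is an even function of $(s_i,t_i)$, with variance at most $24A_{ii}^4$. Even functions have no first-order Wiener chaos. The correlation between summands $i$ and $j$ is therefore at most $|A_{ij}|^2/(A_{ii}A_{jj})$ in absolute value [15, Ch. IV]. So each sum over $L^c$ has variance at most

$$24\sum_{i,j\notin L}|A_{ij}|^2A_{ii}A_{jj}\le24\delta\sum_jA_{jj}(A^2)_{jj}\le24\delta\Theta K,$$

and its mean does not depend on $(p,p')$.

Also $|L|\le K/\delta^2$, so the laws of $s^0|_L$ and $s^1|_L$ differ by $o(1)$ in total variation. The numbers $Q_{pp'}$ thus agree up to $C_M\sqrt\delta+o(1)$. Let $n\to\infty$, then $\delta\to0$, then $M\to\infty$. ∎

### B. The Weighted Energy Detector

Given weights $b$, consider the statistic

$$\boxed{\mathcal L_b=\sum_{i=1}^n\Big(\frac{b_i}{1+b_i}|w_i|^2-\log(1+b_i)\Big).}\tag{4}$$

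Its distribution under either hypothesis does not depend on $U$.

**Theorem 4.1:** Under (1), thresholding $\mathcal L_b$ at level $\alpha$ is asymptotically minimax for all accurate weights $b$. If $\mathcal E_n\to\infty$, its power tends to one.

*Proof:* Average an arbitrary detector over the maps $(Y,y)\mapsto(O_1YO_2,O_1y)$ with $O_1,O_2$ unitary. This replaces its error probabilities by their averages over $U$, and the result depends only on $(\Lambda,w)$. It thus suffices to consider such detectors. By passing to subsequences we may assume that $V$ is bounded or tends to infinity.

Suppose $V$ is bounded. Since the eigenvector phases are uniform, $(\Lambda,w)$ has the same law as $(\Lambda,\Phi w)$. Condition on $(\Lambda,A)$. By Theorem 3.1 and Lemma 4.1, the law of $\Phi w$ under $H_1$ is within $o_P(1)$ of $\mathcal{CN}(0,I+\mathbf{diag}\,A)$. The Kullback–Leibler divergence of the latter from $\mathcal{CN}(0,I+\mathbf{diag}\,b)$ is at most $C\sum_i(A_{ii}-b_i)^2=o_P(1)$.

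Up to $o(1)$ in total variation, we may therefore replace $H_1$ by

$$w\mid\Lambda\sim\mathcal{CN}(0,I+\mathbf{diag}\,b).\tag{5}$$

The log-likelihood ratio of (5) against $H_0$ is $\mathcal L_b$, and the Neyman–Pearson lemma applies.

Suppose $V\to\infty$. Then $\|b\|^2=V(1+o_P(1))$ by Theorem 3.1. Given $(\Lambda,A)$, the variance of $\mathcal L_b$ is $O(\|b\|^2)$ under both hypotheses. For some $c_1>0$, its conditional mean is at most $-c_1\|b\|^2$ under $H_0$. Under $H_1$ the conditional mean is

$$\sum_i\big(b_i-\log(1+b_i)\big)+\sum_i\frac{b_i(A_{ii}-b_i)}{1+b_i}\ge(c_1-o_P(1))\|b\|^2.$$

By Chebyshev's inequality, both errors of the test $\{\mathcal L_b>0\}$ vanish. ∎

## V. Theoretical ROC Curves

### A. The General Limit

Let $e_1,e_2,\dots$ be standard exponential and $\mathcal Z$ standard normal, all independent. For $\Gamma\ge0$ and a nonnegative square-summable sequence $a^\infty$, define

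$$\mathcal L_\infty=\sum_i\Big(\frac{a_i^\infty e_i}{1+a_i^\infty}-\log(1+a_i^\infty)\Big)+\sqrt\Gamma\,\mathcal Z-\frac\Gamma2.$$

This is the log-likelihood ratio for the alternative that multiplies $e_i$ by $1+a_i^\infty$ and shifts $\mathcal Z$ by $\sqrt\Gamma$. The Neyman–Pearson ROC curve of that problem is

$$\mathcal R(\alpha;a^\infty,\Gamma)=\min_{t\ge0}\big\{1+t\alpha-\mathbb E\min(e^{\mathcal L_\infty},t)\big\}.\tag{6}$$

When $a^\infty=0$ it equals $Q(Q^{-1}(\alpha)-\sqrt\Gamma)$, where $Q$ is the standard normal tail function.

**Theorem 5.1:** Assume (1). If $\mathcal E_n\to\infty$, then $P_D^*(\alpha)\to1$. If $a_i\to a_i^\infty$ for each $i$ and $\mathcal E_n\to\mathcal E<\infty$, then $\Gamma:=\mathcal E-\sum_i(a_i^\infty)^2\ge0$ and

$$\boxed{P_D^*(\alpha)\to\mathcal R(\alpha;a^\infty,\Gamma).}$$

Every sequence satisfying (1) has a subsequence of one of these two kinds.

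*Proof:* The first claim is part of Theorem 4.1, and the last follows by compactness. For the second take $b=\bar a$. By Theorem 3.1, $\max_i|b_i-a_i|\to0$ and $\sum_ib_i^2\to\mathcal E$ in probability. In particular $\Gamma\ge0$.

Under $H_0$ the terms of (4) are independent given $\Lambda$. The $i$th term has log-characteristic function $-(\mathrm it+t^2)b_i^2/2+O(b_i^3)$. Moreover $\sum_{i>p}b_i^3\le a^\infty_{p+1}\mathcal E+o_P(1)$. Letting $n\to\infty$ and then $p\to\infty$ gives $\mathcal L_b\Rightarrow\mathcal L_\infty$.

The optimal power against (5) is given by (6) with $\mathcal L_b$ in place of $\mathcal L_\infty$. The minimum is attained in $[0,1/\alpha]$, where the expression converges uniformly. ∎

### B. The Range of Validity of the $k_{\rm eff}$ Rule

**Corollary 5.1:** Assume (1).

(a) If $k=o(n^{2/5})$, the RMT detector is asymptotically minimax. So is (4) with the weights $\widehat a_i$, which use neither $k$ nor $\Sigma$.

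(b) Consider Theorem 3.2(b), or Theorem 3.2(c) with $\nu\le0$. Suppose that $a_1,\dots,a_r$ converge and that the second term of (2) or (3) tends to $\Gamma\in(0,\infty)$. Then the power of the RMT detector tends to $\mathcal R(\alpha;a^\infty,0)$, which is strictly below the minimax limit $\mathcal R(\alpha;a^\infty,\Gamma)$.

(c) If every $\theta_j$, $j\le k$, equals $\sqrt c$ and $k/n^{2/5}\to\beta\in[0,\infty]$, then $k_{\rm eff}=0$ and

$$P_D^*(\alpha)\to Q\Big(Q^{-1}(\alpha)-\big(c_0(1+\sqrt{c_0})^{-2/3}J(0)\,\beta^{5/3}\big)^{1/2}\Big).$$

*Proof:* Parts (a) and (c) follow from Theorems 3.2, 4.1 and 5.1. In (b) we have $k_{\rm eff}=r$, and Theorem 3.1 gives the limiting law of $w_1,\dots,w_r$. When $\Gamma>0$, the most powerful test in the limiting problem is almost surely unique and depends on $\mathcal Z$. A test that ignores $\mathcal Z$ is therefore strictly worse. ∎

## VI. Discussion and Insights

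The exponent $2/5$ can be read off the proof. With $k$ critical eigen-SNRs, on the order of $k$ sample eigenvectors each carry signal variance of order $(k/n)^{1/3}$. Each is uninformative alone, but their squared variances sum to order $k^{5/3}n^{-2/3}$. The substitution $v^3=4u$ gives $J(0)=\frac{3\cdot2^{1/3}}{5\pi}\mathrm B(\frac16,\frac32)\approx1.31$.

For $k$ equal eigen-SNRs at a fixed level $\theta<\sqrt{c_0}$, formula (2) gives $\Gamma=\lim k^2\theta^2/(n-m\theta^2)$. The energy detector $\|y\|^2$ achieves only $\lim k^2\theta^2/n$. Training data thus multiply the squared deflection by $(1-\theta^2/c_0)^{-1}$, although no eigenvalue separates from the bulk.

The restriction $k=O(\sqrt n)$ loses nothing when the eigen-SNRs are bounded below. Indeed, $\|y\|^2$ has variance $O(n)$ under both hypotheses, and its mean shifts by $\operatorname{tr}\Sigma$. It detects perfectly in the limit once $\operatorname{tr}\Sigma\gg\sqrt n$.

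## VII. Conclusion

Under (1) we characterized every limit of the minimax ROC curve. We also showed that $k=o(n^{2/5})$ is exactly the range in which the $k_{\rm eff}$ rule is always asymptotically optimal. Beyond that range our optimal weights use $\Sigma$, and we evaluated $\mathcal E_n$ explicitly only in the settings of Theorem 3.2. We have not treated real or non-Gaussian data, the deterministic test model of [1], or rates of convergence.

## Appendix

### A. Conventions and Known Results

An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $X\prec X'$ if $|X|\le n^\epsilon X'$ w.h.p. for every $\epsilon>0$. All quantities whose expectations we take have polynomially bounded moments, so the exceptional events are negligible.

Write $Y=(I+P)^{1/2}X$ and $W=XX^H/m$, with $X$ standard complex Gaussian. Let $\mu$ be the Marchenko–Pastur law of ratio $c$, including any atom at zero, and let $\mathfrak m$ be its Stieltjes transform. We use [16, Thms. 2.4, 2.5, 2.10 and Rems. 2.6, 2.7, 2.11]. These give $\lambda_1(W)-\lambda_+\prec n^{-2/3}$ and, simultaneously for $|z|\asymp1$,

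$$\frac1n\operatorname{tr}(W-z)^{-1}-\mathfrak m(z)\prec\begin{cases}(n\operatorname{Im}z)^{-1},&\operatorname{Im}z\ge n^{-1/2},\\ n^{-1/2}(\operatorname{Re}z-\lambda_+)^{-1/4},&\operatorname{Re}z\ge\lambda_++n^{-1/2}.\end{cases}\tag{7}$$

Put $\bar k=k+n^{1/3}$ and $\kappa_1=n^{-8/25}$. Call $\kappa\le\kappa_1/2$ *admissible* if $\bar k=o(n\kappa^{3/2})$. Then $\kappa_1/2$ is admissible, and every admissible $\kappa$ satisfies $\kappa\gg n^{-4/9}$. The numbers $x_0<x_1$ are fixed and lie strictly between the limits of $\lambda_-$ and $\lambda_+$.

For a Hermitian function $T$ of $W$, with probability at least $1-Ce^{-\bar k}$,

$$\Big\|U^HTU-\frac{\operatorname{tr}T}nI\Big\|\lesssim\frac{\sqrt{\bar k}\,\|T\|_F+\bar k\|T\|}n.\tag{8}$$

To see this, use unitary invariance to take $U=\Xi(\Xi^H\Xi)^{-1/2}$ with $\Xi$ an independent Gaussian matrix. Apply the Hanson–Wright inequality [17] to the traceless part of $T$ on a net of the unit sphere of $\mathbb C^k$, and use $\Xi^H\Xi\succeq nI/2$. A further polynomial net makes (8) uniform over the families of $T$ used below.

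### B. Eigenvalues Above the Bulk

We use the eigenvalue equation of [4], with estimates in operator norm. Note that $\psi(\theta)-\lambda_+=(\theta-\sqrt c)^2/\theta\asymp a(\theta)^2$ for bounded $\theta>\sqrt c$.

**Lemma A.1:** Let $\kappa$ be admissible. Consider the indices with $\lambda_i\ge\lambda_++\kappa$, together with those for which $\theta_i>\sqrt c$ and $\psi(\theta_i)\ge\lambda_++\kappa$. W.h.p., uniformly over these indices,

$$\widehat\theta_i-\sqrt c=(1+o(1))(\theta_i-\sqrt c),\qquad A_{ii}=(1+o(1))a_i.$$

For fixed small $\epsilon>0$, the following also hold w.h.p. If $i\ne j$ and $\lambda_i,\lambda_j\ge\lambda_++\epsilon$, then $A_{ij}=o(1)$. If $x_1\le\lambda_i\le\lambda_++\epsilon$, then $A_{ii}\le C(x_1)\epsilon^{1/4}$.

*Proof:* W.h.p. $\lambda_1=O(1)$. For bounded $t$ with $d=t-\lambda_+\ge\kappa/2$, put $R(t)=t(t-W)^{-1}$ and $\tau(t)=-t\mathfrak m(t)$. The Marchenko–Pastur equation gives $\tau(\psi(\theta))=1+1/\theta$ for $\theta>\sqrt c$. Hence $-\tau'(t)\asymp d^{-1/2}$, and $-\tau/(t\tau')=a(\theta)$ at $t=\psi(\theta)$.

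We have $R^2-R=-tR'$ and $\|R\|\lesssim1/d$. By (7) and Cauchy's formula, $\|R\|_F^2\lesssim nd^{-1/2}$. Since $\bar k=o(nd^{3/2})$, (7) and (8) give

$$U^HRU=\tau I+o(\sqrt d),\qquad U^H(R^2-R)U=-t\tau'\,(I+o(1)).\tag{9}$$

Let $D=\mathbf{diag}(\theta_j/\ell_j)_{j\le k}$, so that $(I+P)^{-1}=I-UDU^H$. The matrix $S-t$ is congruent to $W-t+tUDU^H$. Thus $\lambda_i>t$ exactly when $i\le k$ and the $i$th eigenvalue of $D^{1/2}U^HR(t)UD^{1/2}$ exceeds one. At $t=\psi(\theta)$, by (9), this condition reads $1/\theta+o(\theta-\sqrt c)>1/\theta_i$. The claim on $\widehat\theta_i$ follows.

Put $v_i=(I+P)^{1/2}\widehat u_i$ and $\xi_i=DU^Hv_i$. Then $(\lambda_i-W)v_i=\lambda_iU\xi_i$ and $A_{ij}=\xi_i^HU^Hv_j$. For eigenvalues above the bulk, $v_i=R(\lambda_i)U\xi_i$, and so

$$A_{ij}=\xi_i^HU^HR(\lambda_j)U\xi_j,\qquad\delta_{ij}=\xi_i^HU^H(R(\lambda_i)-I)R(\lambda_j)U\xi_j.$$

For $i=j$, divide these identities and use (9) to get $A_{ii}=(1+o(1))a(\widehat\theta_i)$. For $i\ne j$ and $\lambda_i,\lambda_j\ge\lambda_++\epsilon$, (8) shows that the matrix in the second identity is, up to $o(1)$, a scalar bounded away from zero. Hence $\xi_i^H\xi_j=o(1)$, and $A_{ij}=o(1)$.

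Finally let $x_1\le\lambda_i\le\lambda_++\epsilon$. By (7) and (8),

$$\|v_i\|\ge\lambda_i\|(\lambda_i+\mathrm i\epsilon-W)^{-1}U\xi_i\|\gtrsim\epsilon^{-1/4}\|\xi_i\|.$$

Therefore $A_{ii}\le\|\xi_i\|\|v_i\|\lesssim\epsilon^{1/4}$. ∎

### C. The Lower Edge and the Null Space

**Lemma A.2:** Let $a^0=m^{-1}\sum_j\theta_j/(\theta_j+c)$. Then $\mathbb E\sum_{\lambda_i<x_1}A_{ii}^2\lesssim k^2/n$. Moreover,

$$\limsup_n\mathbb E\sum_{\lambda_i<x_1}\big(A_{ii}-a^01_{\{\lambda_i=0\}}\big)^2\to0\quad\text{as }x_1\downarrow\lim\lambda_-.$$

*Proof:* Let $B=\widehat U^HUDU^H\widehat U$, so that $A\preceq(1+\Theta)B$, $B^2\preceq B$ and $\operatorname{tr}B\le k$. Given $\Lambda$, the density of $\widehat U$ with respect to Haar measure is proportional to $\exp(m\sum_i\lambda_iB_{ii})$.

For $i<j$, condition also on the orbit of $\widehat U$ under unitary rotations of columns $i$ and $j$. With $u=(B_{ii}-B_{jj})/2$, the quantity $\varrho^2=u^2+|B_{ij}|^2$ is then fixed. Under a Haar rotation $u$ is uniform on $[-\varrho,\varrho]$, so its conditional density is proportional to $e^{m(\lambda_i-\lambda_j)u}$. On $[-\varrho,0]$ this density is nondecreasing, while $3u^2-\varrho^2$ is decreasing with integral zero. Hence $\mathbb E[(3u^2-\varrho^2)1_{u<0}]\le0$, which gives

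$$\mathbb E(B_{jj}-B_{ii})_+^2\le2\,\mathbb E|B_{ij}|^2.$$

Averaging $B_{jj}\le B_{ii}+(B_{jj}-B_{ii})_+$ over $i<j$ yields

$$\mathbb EB_{jj}^2\le\frac{2k^2}{(j-1)^2}+\frac{4\,\mathbb EB_{jj}}{j-1},\qquad\text{so}\qquad\mathbb EA_{jj}^2\lesssim\frac{k^2}{j^2}.$$

Since $\lambda_j\ge\lambda_j(W)$, w.h.p. $\lambda_j<x_1$ forces $j\ge n\mu([x_1,\infty))-o(n)$. This proves the first bound. The nonzero eigenvalues below $x_1$ have indices in a deterministic set of size $n\mu((0,x_1))+o(n)$, so they contribute $O(\mu((0,x_1)))+o(1)$. If $c_0\le1$, the $o(n)$ zero eigenvalues contribute $o(1)$.

Let $c_0>1$, and let $\Pi$ project onto $\ker S$. In an eigenbasis of $P$,

$$\Pi_{jj}=\big(1+Y_j(Y^{(j)H}Y^{(j)})^{-1}Y_j^H\big)^{-1},$$

where $Y_j$ is row $j$ and $Y^{(j)}$ omits that row. The matrix $Y^{(j)H}Y^{(j)}/m$ is a positive perturbation of rank $o(n)$ of a white Wishart matrix whose spectrum stays away from zero. Its inverse has normalized trace $1/(c-1)+o_P(1)$. Thus $\Pi_{jj}-(c-1)/(c+\theta_j)\to0$ in $L^2$, uniformly in $j$.

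It follows that $\operatorname{tr}(P\Pi)/(n-m)=a^0+o(k/n)$ in $L^2$. In a Haar basis of $\ker S$, the expected sum of squared deviations of the $A_{ii}$ from this average is at most $\operatorname{tr}P^2/(n-m)=o(1)$. ∎

### D. Resolvent Estimates

We use the Gaussian integration by parts and Poincaré method of [18], in an eigenbasis of $P$. Let $z=x+\mathrm i\eta$ with $x_0\le x\le\lambda_++\kappa_1$ and $n^{-8/15}\le\eta\le1$. Define

$$G=(S-z)^{-1},\qquad q=\tfrac1m\operatorname{tr}(Y^HY/m-z)^{-1},\qquad s=\mathbb Eq,\qquad\rho=\operatorname{Im}s,\qquad\omega=-1/s,$$

$$M_j=\frac{-1}{z(1+\ell_js)},\qquad Z=\omega+\frac\omega m\sum_{j\le n}\frac{\ell_j}{\omega-\ell_j},\qquad F=\frac1m\sum_{j\le n}\frac{\ell_j^2}{|\omega-\ell_j|^2}.$$

Note that $\operatorname{Im}Z=(1-F)\operatorname{Im}\omega$.

We first bound $\rho$ from below. The matrix $Y^HY-X^HX$ has rank at most $k$. By interlacing and (7), $s(x+\mathrm i\eta')$ is within $O(\bar k/(n\eta'))$ of its Marchenko–Pastur value when $\eta'\ge n^{-1/2}$. For $x\le\lambda_++\eta'$, that value has imaginary part $\gtrsim(|x-\lambda_+|+\eta')^{1/2}$. Also $\rho/\eta$ decreases in $\eta$. Consequently, for admissible $\kappa$,

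$$\rho\gtrsim\min(\sqrt\eta,\ \eta/\sqrt{\kappa_1}),\qquad\rho(\lambda_++\mathrm id)\gtrsim\sqrt d\quad(\kappa\le d\le1).\tag{10}$$

Taking $\eta'=\kappa_1^{3/2}\max(\kappa_1,\lambda_+-x)^{-1/2}$ gives

$$\rho\gtrsim\eta\,\kappa_1^{-3/2}\max(\kappa_1,\lambda_+-x)\qquad\text{when }\eta=n^{-8/15}.\tag{11}$$

**Lemma A.3:** Let $\varepsilon=n^{-1/100}$ and $\delta=m^{-3/2}\eta^{-2}+m^{-2}\eta^{-3}$. Uniformly in $z$:

1. $|s|\asymp1$. W.h.p. $|q-s|\le\varepsilon\rho$ and $zG_{jj}=-1/(1+\ell_js_j)$ with $|s_j-s|\le\varepsilon\rho$.
2. For $j\ne l$, $\mathbb E|G_{jl}|^2=(1+O(\varepsilon))\,\ell_j\ell_l|zM_jM_l|^2\rho/(m\eta)$.
3. $Z-z\prec\delta$ and $F\le1+o(1)$.

*Proof:* Put $\varepsilon_1=(m\eta\rho)^{-1/2}$ and $\varepsilon_2=(m^2\eta^3\rho)^{-1/2}$. By (10), both are $O(n^{-1/75})$ and $\rho\gtrsim\eta$. Also $\delta=(\varepsilon_1+\varepsilon_2)\varepsilon_2\rho$.

Differentiating in $X$ gives

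$$\|\nabla q\|^2\lesssim m^{-3}\sum_i\frac{\lambda_i}{|\lambda_i-z|^4}\lesssim\frac{\eta+\operatorname{Im}q}{m^2\eta^3}.$$

So $(\eta+\operatorname{Im}q)^{1/2}$ is $O(\varepsilon_2\sqrt\rho)$-Lipschitz, and by Gaussian concentration each $L^p$ norm of $\eta+\operatorname{Im}q$ is $O(\rho)$. The Gaussian $L^p$ Poincaré inequality then gives $q-s\prec\varepsilon_2\rho$.

Schur's formula gives the stated form of $G_{jj}$, with

$$s_j=m^{-1}X_j(Y^{(j)H}Y^{(j)}/m-z)^{-1}X_j^H.$$

Removing a row changes $q$ by at most $1/(m\eta)=\varepsilon_1^2\rho$. By Hanson–Wright, $s_j$ deviates from its conditional mean by $O_\prec(\sqrt{\rho/(m\eta)})$. Hence $s_j-s\prec(\varepsilon_1+\varepsilon_2)\rho$. Since $|1+\ell_js|\ge\rho$, we obtain $G_{jj}/M_j-1\prec\varepsilon_1+\varepsilon_2$ and, w.h.p.,

$$\operatorname{Im}(zG_{jj})=(1+O(\varepsilon))\,\ell_j\rho|zM_j|^2.\tag{12}$$

Next,

$$zs=c-1+\frac zm\sum_j\mathbb EG_{jj}=c-1-\frac1m\sum_j\frac{1+O(\varepsilon)}{1+\ell_js}.\tag{13}$$

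The right side tends to $-1$ if $s\to0$ and stays bounded if $s\to\infty$. Thus $|s|\asymp1$, which completes part 1.

Now integrate by parts in row $j$ of $Y$ in the identity $(SG)_{jl}=\delta_{jl}+zG_{jl}$, after multiplying by $\overline{G_{jl}}$ when $j\ne l$. Use $\partial G_{ab}/\partial\overline Y_{jp}=-(GY)_{ap}G_{jb}/m$ and $m-\operatorname{tr}SG=-mzq$. This gives

$$\mathbb E[z(1+\ell_jq)G_{jj}]=-1,\qquad\mathbb E[z(1+\ell_jq)|G_{jl}|^2]=-\frac{\ell_j}{m\eta}\mathbb E[\overline{G_{jj}}\operatorname{Im}(zG_{ll})].$$

The second identity, part 1 and (12) prove part 2.

The first identity gives

$$\mathbb EG_{jj}-M_j=z\ell_jM_j\,\mathbb E[(G_{jj}-M_j)(q-s)]\prec|M_j|^2\delta.$$

Substituting in (13) and dividing by $s$ gives $Z-z\prec\delta F$. Take imaginary parts, using $\operatorname{Im}\omega\asymp\rho$ and $\delta/\rho\lesssim n^{-2/75}$. We get $F\le1+o(1)$, and part 3 follows. ∎

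### E. The Bulk, and Proof of Theorem 3.1

Let $\kappa$ be admissible and $n^{-8/15}\le\eta=o(\kappa)$. Let $\chi$ be the piecewise linear function equal to one on $[x_1,\lambda_++\kappa]$ and zero outside $[x_0,\lambda_++2\kappa]$. Put $\chi_i=\chi(\lambda_i)$. With $z=x+\mathrm i\eta$ and the Poisson kernel $p(u)=\eta/(\pi(u^2+\eta^2))$, define

$$f(x)=\frac xm\sum_j\theta_j\ell_j|M_j|^2,\qquad g=p*(\chi f),\qquad\gamma=\frac m\pi\int\chi^2\rho f^2\,dx.$$

We bound overlaps by a trace containing two resolvents, an idea from the eigenstate thermalization literature [19], [11].

**Lemma A.4:** Suppose $\mathfrak e:=\eta m\int\chi^2f\,dx+\eta k\log n=o(1+\gamma)$. Then

$$\mathbb E\sum_i(\chi_iA_{ii}-g(\lambda_i))^2+\mathbb E\Big|\sum_i\chi_i^2A_{ii}^2-\gamma\Big|=o(V).$$

*Proof:* On the support of $\chi$ we have $\eta/\rho\lesssim\varepsilon$ by (10), and $|M_j|\gtrsim1$. Lemma A.3 and (12) give, w.h.p.,

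$$\operatorname{Im}\operatorname{tr}G=(1+O(\varepsilon))m\rho,\qquad\operatorname{Im}\operatorname{tr}PG=(1+O(\varepsilon))m\rho f.\tag{14}$$

Define the seminorm

$$[\phi]^2=\mathbb E\|P^{1/2}\phi(S)P^{1/2}\|_F^2=\mathbb E\sum_{i,j}|A_{ij}|^2\phi(\lambda_i)\overline{\phi(\lambda_j)}.$$

If $|\phi|\le\widetilde\phi$, then $[\phi]\le[\widetilde\phi]$. For $\phi_z(\lambda)=1/(\lambda-z)$ we have $[\phi_z]^2=\sum_{j,l}\theta_j\theta_l\mathbb E|G_{jl}|^2$. Lemma A.3 therefore gives

$$\eta[\phi_z]^2\le(1+C\varepsilon)m\rho f^2+C\eta mf.\tag{15}$$

At the point $\lambda_++\mathrm id$ with $\kappa\le d\le1$, the same lemma, (10) and $|M_j|\lesssim1/\rho$ give

$$[\phi_{\lambda_++\mathrm id}]^2\lesssim\frac kd+\frac{k^2}{nd^{5/2}}\lesssim\frac kd.$$

The function $(d+|\lambda-\lambda_+|)^{-1}$ is at most a constant times $1+\sum_{d'}\operatorname{Im}\phi_{\lambda_++\mathrm id'}$, summed over $d'=d,2d,4d,\ldots\le1$. Its squared seminorm is therefore $O(k/d)$. For $d>1$ it is trivially $O(k/d^2)$.

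For all real $x$ and $\lambda$,

$$\frac{|\chi(\lambda)-\chi(x)|}{|\lambda-x-\mathrm i\eta|}\lesssim\frac1{\kappa+|x-\lambda_+|+|\lambda-\lambda_+|}.$$

Taking $d=\kappa+|x-\lambda_+|$, we obtain

$$\eta\int_{\mathbb R}[(\chi-\chi(x))\phi_z]^2dx\lesssim\eta k\log n.\tag{16}$$

Now set

$$T_1=\sum_i\chi_i^2A_{ii}^2,\qquad T_2=\sum_i\chi_iA_{ii}g(\lambda_i),\qquad T_3=\frac1\pi\int\chi^2f^2\operatorname{Im}\operatorname{tr}G\,dx.$$

The kernel

$$\frac\eta\pi\operatorname{Re}\int_{\mathbb R}\phi_z(\lambda)\overline{\phi_z(\lambda')}\,dx=\frac{4\eta^2}{(\lambda-\lambda')^2+4\eta^2}$$

is nonnegative and equals one on the diagonal. Hence, by (15), (16) and the triangle inequality,

$$\mathbb ET_1\le\frac\eta\pi\int_{\mathbb R}[\chi\phi_z]^2dx\le\gamma+o(1+\gamma).$$

By (14), both $T_3$ and $T_2'=\frac1\pi\int\chi^2f\operatorname{Im}\operatorname{tr}PG\,dx$ equal $\gamma+o(\gamma)$ in $L^1$. Since $\int p(\lambda-x)(\chi(\lambda)-\chi(x))^2dx\lesssim\eta/\kappa$, Cauchy–Schwarz gives

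$$|T_2-T_2'|^2\lesssim(\eta/\kappa)\,T_3\sum_iA_{ii}^2.$$

Thus $T_2=\gamma+o(V+\gamma)$ in $L^1$. Jensen's inequality gives $\sum_ig(\lambda_i)^2\le T_3$, so

$$0\le\sum_i(\chi_iA_{ii}-g(\lambda_i))^2\le T_1-2T_2+T_3.$$

The right side is nonnegative with expectation $o(V+\gamma)$. Therefore $T_1=\gamma+o(V+\gamma)$ in $L^1$. Finally, $\mathbb ET_1\le V$ implies $\gamma=O(V)$. ∎

*Proof of Theorem 3.1:* For part 1, Lemma A.1 handles the entries with $\lambda_i,\lambda_j\ge\lambda_++\epsilon$. For any other entry we may assume $\lambda_i<\lambda_++\epsilon$. Then $a_i\lesssim\sqrt\epsilon$ and $|A_{ij}|^2\le\Theta A_{ii}$. Lemmas A.1 and A.2 make all such $A_{ii}$ uniformly small in probability, if we first choose $x_1$ near the lower edge and then $\epsilon$ small.

For parts 2 and 3 take $\kappa=\kappa_1/2$ and $\eta=n^{-8/15}$. Then $\eta k\log n\to0$. By Cauchy–Schwarz and (11),

$$\Big(\eta m\int\chi^2f\Big)^2\le\pi\gamma\,\eta^2m\int\frac{\chi^2}\rho\lesssim\gamma\,\eta n\kappa_1^{3/2}\log n=\gamma\,n^{-1/75}\log n.$$

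So Lemma A.4 applies.

Write $A_{ii}=\chi_iA_{ii}+(1-\chi_i)A_{ii}$. Lemma A.4 approximates the first term by $g(\lambda_i)$. Lemma A.1 approximates the second by $(1-\chi_i)a_i$ when $\lambda_i>\lambda_++\kappa$. Lemma A.2 approximates it by $a^01_{\{\lambda_i=0\}}$ when $\lambda_i<x_1$. These approximations are functions of $\Lambda$, and $\bar a_i$ is the best such approximation in $L^2$. Letting $n\to\infty$ and then $x_1\downarrow\lim\lambda_-$ proves part 3.

Similarly, split $\sum_iA_{ii}^2=T_1+\sum_i(1-\chi_i^2)A_{ii}^2$. The same three lemmas approximate this in $L^1$ by the deterministic number

$$\gamma+\sum_{\theta_i>\sqrt c}\big(1-\chi(\psi(\theta_i))^2\big)a_i^2+(n-m)_+(a^0)^2.$$

The error is $o(V)$ plus a term that vanishes as $x_1\downarrow\lim\lambda_-$. This proves part 2. ∎

### F. Proof of Theorem 3.2

Let $F_1$ be the part of $F$ with $j\le k$. Put $u=\omega-1$ and $Z_0=1+c+u+c/u$. Lemma A.3 gives $|u|\asymp1$. From the definitions and Cauchy–Schwarz,

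$$f=\frac{x|\omega|^2}{m|z|^2}\sum_j\frac{\theta_j\ell_j}{|\omega-\ell_j|^2}\lesssim F_1,\qquad|Z-Z_0|\lesssim\sqrt{kF_1/n}+k/n.\tag{17}$$

For $x\le\lambda_+$, let $u_x$ be the root of $1+c+u+c/u=x$ with $\operatorname{Im}u_x\ge0$. Then $|u_x|=\sqrt c$, $\operatorname{Im}u_x\asymp\sqrt{\lambda_+-x}$, and

$$Z_0-x=(u-u_x)(u-\overline{u_x})/u.\tag{18}$$

*Part (b).* Keep $\kappa=\kappa_1/2$ and $\eta=n^{-8/15}$. Then $Z_0=x+o(1)$. Since $\operatorname{Im}u>0$, (18) gives $u=u_{\min(x,\lambda_+)}+o(1)$ uniformly. We have $|1+u_x|^2=x$ and $|u_x-\theta_j|^2=\theta_j(\psi(\theta_j)-x)\ge\delta_0^2$ for $j\le k$. So (17) gives $f=f_0+o(n^{-1/2})$.

The functions $\sqrt nf_0$ are uniformly bounded and uniformly Lipschitz. Hence $\gamma=O(1)$ and $g=\chi f_0+o(n^{-1/2})$. Also $f_0(0)=a^0+O(1/n)$, and w.h.p. exactly $r$ eigenvalues exceed $\lambda_++\kappa$. Lemmas A.1, A.2 and A.4 now show that $V=O(1)$ and that the stated weights are accurate. By the Marchenko–Pastur law and Theorem 3.1,

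$$\mathcal E_n=\sum_{i\le r}a_i^2+n\int f_0^2\,d\mu+o(1).$$

For $\theta<\sqrt c$, the identity $\psi(\theta)=\psi(c/\theta)$ and the formula for $\tau$ give $\int(\psi(\theta)-\lambda)^{-1}d\mu=\theta/(c(1+\theta))$. Taking a divided difference,

$$\int\frac{\ell_j\ell_l\,d\mu(\lambda)}{(\psi(\theta_j)-\lambda)(\psi(\theta_l)-\lambda)}=\frac{\theta_j\theta_l}{c(c-\theta_j\theta_l)}.$$

Summing over $j$ and $l$ proves (2).

*Bounds for parts (a) and (c).* From now on let $\eta=n^{-9/20}$. Then $\delta=O(n^{-3/5})$, so $Z=z+o(\eta)$ and $F<1$. Put $h_*=(\bar k/n)^{1/3}$, $d=|x-\lambda_+|$ and $\Delta=|u-\sqrt c|$. Note that $\eta\le h_*^2$.

The inequality $F<1$ gives $F_1<1-(n-k)/(m|u|^2)$, so $F_1\lesssim\Delta+k/n$. By (17),

$$|Z_0-x|\lesssim h_*^2+h_*^{3/2}\Delta^{1/2}.$$

Since $|Z_0-\lambda_+|=\Delta^2/|u|$, it follows that $\Delta\lesssim\sqrt d+h_*$.

If $x\le\lambda_+-Kh_*^2$, then $|Z_0-x|\lesssim K^{-3/4}d$. For a large fixed $K$, (18) gives $\operatorname{Im}u\gtrsim\sqrt d$. We conclude that

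$$\rho,\ f\lesssim\sqrt d+h_*\ \text{ throughout},\qquad f\lesssim\frac k{nd}\ \text{ for }x\le\lambda_+-Kh_*^2.\tag{19}$$

Integrating these bounds gives, for every admissible $\kappa$,

$$\gamma\lesssim n\kappa^{5/2},\qquad\mathfrak e\lesssim\eta(n\kappa^{3/2}+k\log n).\tag{20}$$

*Part (a).* Choose $h_*^2\ll\kappa\ll n^{-2/5}$. Both quantities in (20) tend to zero. By Lemmas A.2 and A.4,

$$\mathbb E\sum_{\lambda_i<\lambda_++\kappa}A_{ii}^2=o(V).$$

By Lemma A.1, the sum of $a_i^2$ over the same indices is $O(k\kappa)=o(1)$, and $A_{ii}=(1+o(1))a_i$ on the remaining ones. So the $a_i$ are accurate. Lemma A.1 also gives, w.h.p.,

$$\sum_i(\widehat a_i-a_i)^2\le o(1)\sum_iA_{ii}^2+O(kn^{-2/5}),$$

so the $\widehat a_i$ are accurate too.

*Part (c).* Here $h_*\asymp h$ and $h^3=\sqrt c\,\lambda_+k/m$. Fix $t$, and write $x=\lambda_++h^2t/\sqrt c$ and $u=\sqrt c+h\zeta$. The bounds $\Delta,F_1\lesssim h$ keep $\zeta$ bounded and away from $\nu$. Expanding $Z=z+o(\eta)$ to order $h^2$ and $F<1$ to order $h$, we find that every limit point satisfies

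$$t=\zeta^2+\frac1{\zeta-\nu},\qquad\operatorname{Im}\zeta\ge0,\qquad2\operatorname{Re}\zeta\ge|\zeta-\nu|^{-2}.\tag{21}$$

Moreover,

$$\rho=h\lambda_+^{-1}\operatorname{Im}\zeta+o(h),\qquad f=h\lambda_+^{-1/2}|\zeta-\nu|^{-2}+o(h).$$

If the cubic $(\zeta^2-t)(\zeta-\nu)+1$ has only real roots, then $\rho f^2=o(h^3)$. Otherwise its only real root $\zeta_0$ lies below $\nu$, because the cubic equals one at $\nu$. Its derivative there, $(\zeta_0-\nu)(2\zeta_0-(\zeta_0-\nu)^{-2})$, is positive. So $\zeta_0$ violates (21), and $\zeta$ converges to the root in the upper half-plane.

For that root, the imaginary part of the equation gives $v:=2\operatorname{Re}\zeta=|\zeta-\nu|^{-2}$. Consequently,

$$(\operatorname{Im}\zeta)^2=v^{-1}-(v/2-\nu)^2,\qquad t=(v-\nu)^2-v^{-1}.$$

These formulas parametrize the relevant $t$ bijectively by the set $\{v>0:v(v/2-\nu)^2<1\}$. On this set,

$$v^2\frac{dt}{dv}=2v^3-2\nu v^2+1>v(3v/2-\nu)^2\ge0.$$

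Hence $\pi^{-1}\int\operatorname{Im}\zeta\,|\zeta-\nu|^{-4}dt=J(\nu)\in(0,\infty)$.

By (19), $\rho f^2/h^3$ is locally bounded in $t$ and is $O(|t|^{-3/2})$ as $t\to-\infty$. Its limit vanishes for large positive $t$. Take $\kappa=L_nh^2$, with $L_n\le\log n$ tending to infinity slowly enough. Dominated convergence gives

$$\gamma=(1+o(1))\frac{mh^5}{\sqrt c\,\lambda_+^2}J(\nu)=(1+o(1))\frac{c\,J(\nu)}{\lambda_+^{1/3}}\frac{k^{5/3}}{n^{2/3}}.$$

Thus $\gamma\asymp kh^2\gtrsim1$, and (20) gives $\mathfrak e=o(\gamma)$. By Lemma A.1, w.h.p. only the first $r$ eigenvalues exceed $\lambda_++\kappa$. By Lemma A.2, those below $x_1$ contribute $O(k^2/n)=o(\gamma)$. Lemma A.4 now proves (3). ∎
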